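# An infinite Datalog hierarchy of tractable CSPs that identities and finite promise CSPs cannot see

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pinsker, Rydval, Schöbi, Spiess, and Winkler use Datalog reductions to simplify the templates of the Bodirsky–Pinsker conjecture, to restrict the identities that can describe their complexity, and to tie them to finite-domain promise CSPs (PCSPs). We prove limits on all three approaches.

Our main result is that parity games yield finitely bounded homogeneous Ramsey structures $\mathfrak P_0,\mathfrak P_1,\dots$ whose CSPs are tractable and form a strictly increasing chain under Datalog reductions. The first is Horn-SAT. Nevertheless, their polymorphisms satisfy the same identities, they pp-construct the same finite PCSPs, and the same finite PCSPs Datalog-reduce to them.

We then determine which first-order reducts $\mathfrak A$ of $\omega$-categorical Ramsey structures lie below the chain. They are those for which the problems $\mathrm{PCSP}(\mathfrak S,\mathfrak A)$, with $\mathfrak S$ a finite substructure, have a common bound on their width. If $\mathfrak A$ has totally symmetric polymorphisms of all arities and the Ramsey structure has $N$ orbits of pairs, then $\mathfrak A$ reduces to $\mathfrak P_{N+1}$. Hence no Datalog simplification that retains such polymorphisms can confine the $\mathfrak P_d$ to the reducts of one $\omega$-categorical Ramsey structure.

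## 1. Introduction

### 1.1. The scope of the Bodirsky–Pinsker conjecture

The problem $\mathrm{CSP}(\mathfrak A)$ asks whether a given finite structure maps homomorphically to the template $\mathfrak A$. Bodirsky and Pinsker conjectured that it is in P or NP-complete whenever $\mathfrak A$ is a first-order reduct of a finitely bounded homogeneous *ground structure* [6]. We say that such templates are *in the scope*.

Pinsker, Rydval, Schöbi, Spiess, and Winkler [24] study the scope up to Datalog-interreducibility. They show that a template without a constant endomorphism can be replaced

- by one without algebraicity;
- by one whose polymorphisms are essentially injective, which restricts the identities that can characterize a class closed under Datalog reductions;
- by one that serves as a cheese (a sandwiched structure) for a sequence of finite PCSPs approximating its CSP.

For certain templates, their approximations transfer inexpressibility in fixed-point logic with counting (FPC) to a finite PCSP. They ask whether such a transfer is always possible.

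### 1.2. Semilattice operations

An operation is *totally symmetric* if its value depends only on the set of its arguments. We call a structure totally symmetric if it has such polymorphisms of all arities, as it does when it has a semilattice polymorphism. Over finite domains, all these templates have CSPs in Datalog [14]. Over infinite domains this fails: the relation $x>y\vee x>z$ on $\mathbb Q$ is preserved by $\min$, but its CSP is not in Datalog [5]. We will see that this failure is the first of infinitely many.

**Example 1.1.** Let $d\ge0$. Order $\mathbb Q^d$ lexicographically and add a largest element $\infty$. Write $x|_i$ for $x\in\mathbb Q^d$ with its last $i$ coordinates deleted. The structure $\mathfrak P_d$ has domain $\mathbb Q^d\cup\{\infty\}$, the unary relations $F=\mathbb Q^d$ and $I=\{\infty\}$, and the relations

$$
\begin{aligned}
M(x,y,z)&\iff x\ge\min(y,z),\\
E_{2i}(x,y)&\iff x=\infty\ \text{ or }\ (x,y\in F\text{ and }x|_i\ge y|_i) &&(0\le i\le d),\\
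E_{2i+1}(x,y)&\iff x=\infty\ \text{ or }\ (x,y\in F\text{ and }x|_i> y|_i) &&(0\le i<d).
\end{aligned}
$$

Reading $\infty$ as true, $\mathfrak P_0$ is the template of Horn-SAT. The relation $x>y\vee x>z$ on $F$ is pp-definable in $\mathfrak P_1$.

### 1.3. Contributions

Each of the three results of [24] raises a question about its limits.

**Main Question 1.** Can Datalog reductions shrink the scope to one template, or to one ground structure, at least in the totally symmetric case?

**Main Question 2.** Which classes closed under Datalog reductions can be characterized by identities at all?

**Main Question 3.** Is the Datalog degree of a template determined by the finite PCSPs that reduce to its CSP?

We write $\mathfrak A\le\mathfrak C$ if $\mathrm{CSP}(\mathfrak A)$ Datalog-reduces to $\mathrm{CSP}(\mathfrak C)$. Reductions may use several sorts, so our lower bounds cover those of [24] in particular.

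#### 1.3.1. Alternation is relevant

**Theorem 1.2.** *For every $d\ge 0$:*

1. *$\mathfrak P_d$ is a finitely bounded homogeneous Ramsey structure with $2d+4$ orbits of pairs and a semilattice polymorphism, and its CSP is in P.*
2. *$\mathfrak P_d\le\mathfrak P_{d+1}$.*
3. *$\mathfrak P_{d+1}\not\le\mathfrak P_d$.*

No $\mathfrak P_d$ has a constant endomorphism. By [24], there is therefore also such a chain of tractable templates without algebraicity and with essentially injective polymorphisms.

#### 1.3.2. Identities and finite PCSPs do not see it

**Theorem 1.3.** *For every $d\ge0$:*

1. *$\mathrm{Pol}(\mathfrak P_d)$ and $\mathrm{Pol}(\mathfrak P_0)$ satisfy the same sets of identities, of any height.*
2. *$\mathfrak P_d$ and $\mathfrak P_0$ pp-construct the same finite PCSP templates.*
3. *A finite PCSP Datalog-reduces to $\mathrm{CSP}(\mathfrak P_d)$ if and only if it is solvable in Datalog.*

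Together with Theorem 1.2, this answers Main Question 3 negatively. One collection of finite PCSPs belongs to infinitely many degrees.

#### 1.3.3. Parity games are cofinal

The approximations in [24] are derived from the problems $\mathrm{PCSP}(\mathfrak S,\mathfrak A)$ for finite substructures $\mathfrak S$ of $\mathfrak A$. Under a Ramsey assumption, these problems determine whether $\mathfrak A$ lies below the chain.

**Theorem 1.4.** *Let $\mathfrak A$ be a first-order reduct of an $\omega$-categorical Ramsey structure $\mathfrak B$. The following are equivalent.*

1. *$\mathfrak A\le\mathfrak P_d$ for some $d$.*
2. *$\mathfrak A\le\mathfrak C$ for some totally symmetric $\mathfrak C$, not necessarily $\omega$-categorical.*
3. *There is $k$ such that $\mathrm{PCSP}(\mathfrak S,\mathfrak A)$ has width $k$ for all finite substructures $\mathfrak S$ of $\mathfrak A$.*

*If (3) holds and $\mathfrak B$ has $N$ orbits of $2k$-tuples, then $\mathfrak A\le\mathfrak P_{N+1}$. If $\mathfrak A$ is totally symmetric, the same holds with $N$ the number of orbits of pairs.*

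Let $\mathcal W$ be the class of first-order reducts of $\omega$-categorical Ramsey structures that satisfy these conditions. The three theorems immediately give the following limits for Main Questions 1 and 2.

**Corollary 1.5.**

1. *Every member of $\mathcal W$ lies strictly below some $\mathfrak P_d$. Thus $\mathcal W$ has no complete member.*
2. *If $\mathfrak P_d\le\mathfrak A$ and $\mathfrak A$ is a totally symmetric first-order reduct of an $\omega$-categorical Ramsey structure $\mathfrak B$, then $\mathfrak B$ has at least $d-1$ orbits of pairs.*
3. *Let $\mathcal K$ be a class of CSPs that contains Horn-SAT and is closed under Datalog reductions. Suppose that, for templates in the scope, membership in $\mathcal K$ depends only on the identities satisfied by their polymorphisms. Then $\mathcal K$ contains the CSP of every member of $\mathcal W$.*

By Theorem 1.2(1), the bound in item 2 is optimal up to a factor of two and an additive constant. We do not prove it without total symmetry or without the Ramsey assumption. We also do not settle the FPC question of [24]; see Section 6.

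### 1.4. Related work

The step $\mathfrak P_1\not\le\mathfrak P_0$ follows from the theorem of Bodirsky and Kára [5]. Bodirsky and Rydval [7] showed that no set of identities characterizes Datalog within the scope. Corollary 1.5(3) extends this to every Datalog-closed class that contains Horn-SAT and omits a member of $\mathcal W$. Linear equations over different primes give infinitely many degrees of tractable finite CSPs [13], but identities tell those apart.

Algorithms that run on finite substructures of the template appear in [4, 23]. Rydval and Spiess [25] study reductions whose gadgets grow with the input. Under those reductions, all temporal CSPs in fixed-point logic reduce to Horn-SAT. Our separation concerns fixed reductions, as used in [24].

The structures $\mathfrak P_d$ are Jurdziński's progress measures [17] with rational entries. The alternation hierarchy of the modal $\mu$-calculus is strict by results of Bradfield, Lenzi, and Arnold [9, 22, 1]; see [21] for a version with tuples. These results do not yield Theorem 1.2. A Datalog reduction both works with tuples and need only be correct on finite structures, and in that setting the hierarchy collapses once negation is available [16]. Our final diagonal argument is Arnold's. The new step is Proposition 4.3, which converts correctness on finite instances into correctness on infinite games.

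We borrow three further techniques. Extracting bounds from finite-memory strategies is familiar from work on boundedness [8, 15]. Extreme amenability is used to make solutions invariant in [19]. The link between parity conditions and chains of idempotents goes back to [12].

### 1.5. Organization of this paper

Section 2 fixes notation. Section 3 translates between $\mathrm{CSP}(\mathfrak P_d)$ and parity games and proves Theorem 1.3. Section 4 proves the separation, and Section 5 proves Theorem 1.4. Section 6 poses open questions.

## 2. Preliminaries

### 2.1. Structures

Templates are non-empty and have finite relational signatures. Instances are finite. Atomic formulas include equalities. For polymorphisms, pp-constructions, and PCSPs we follow [24].

A *Ramsey structure* is a countable homogeneous structure whose age has the Ramsey property. Its automorphism group is extremely amenable: every continuous action on a non-empty compact Hausdorff space has a fixed point [18].

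### 2.2. Datalog reductions

A *Datalog interpretation* $\mathcal R$ has finitely many sorts $s$, each with a dimension $m_s\ge0$. The domain of $\mathcal R(\mathfrak X)$ is the disjoint union of the sets $X^{m_s}$. Each of its relations, restricted to a tuple of sorts, is computed from $\mathfrak X$ by a fixed Datalog program.

We call $\mathcal R$ a *Datalog reduction* from $\mathrm{PCSP}(\mathfrak A_1,\mathfrak A_2)$ to $\mathrm{CSP}(\mathfrak C)$ if

$$\mathfrak X\to\mathfrak A_1\ \Longrightarrow\ \mathcal R(\mathfrak X)\to\mathfrak C\ \Longrightarrow\ \mathfrak X\to\mathfrak A_2 .$$

Such reductions compose [13].

The definition in [24] also allows a definable domain and a definable quotient. These add no power. One restricts the relations to the domain and replaces the quotient by the preimages of its relations.

### 2.3. Local consistency

An instance $\mathfrak X$ is *arc consistent* with $\mathfrak S$ if there are non-empty sets $D_x\subseteq S$ such that, for every constraint $R(x_1,\dots,x_r)$, the $i$-th projection of $R^{\mathfrak S}\cap(D_{x_1}\times\dots\times D_{x_r})$ is $D_{x_i}$ for all $i$.

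If $\mathfrak X$ is arc consistent with a finite substructure of a totally symmetric $\mathfrak C$, then $\mathfrak X\to\mathfrak C$. Indeed, one applies a totally symmetric polymorphism of large arity to the sets $D_x$ [14, 4].

We write $\mathfrak X\to_k\mathfrak S$ if there is a non-empty family of partial homomorphisms from $\mathfrak X$ to $\mathfrak S$, with domains of size at most $k$, that is closed under restrictions and in which every map on fewer than $k$ elements extends to any further element. The problem $\mathrm{PCSP}(\mathfrak S,\mathfrak A)$ has *width $k$* if $\mathfrak X\to_k\mathfrak S$ implies $\mathfrak X\to\mathfrak A$. For finite $\mathfrak S$ and large enough $k$, the failure of $\mathfrak X\to_k\mathfrak S$ is definable in Datalog [20].

**Lemma 2.1.** *Suppose that $\mathrm{PCSP}(\mathfrak A_1,\mathfrak A_2)$ Datalog-reduces to $\mathrm{CSP}(\mathfrak C)$, where $\mathfrak C$ is totally symmetric. Then there is $k$ such that $\mathrm{PCSP}(\mathfrak S,\mathfrak A_2)$ has width $k$ for every finite $\mathfrak S\to\mathfrak A_1$.*

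*Proof.* Let $k$ bound the dimensions, the predicate arities, and the number of variables per rule of the reduction $\mathcal R$. Let $\mathcal H$ witness $\mathfrak X\to_k\mathfrak S$. By induction on derivations, each $f\in\mathcal H$ preserves the derived facts on its domain.

Assign to an element $\bar x$ of $\mathcal R(\mathfrak X)$ the set of its images $f(\bar x)$ with $f\in\mathcal H$, taken in the same sort. These sets show that $\mathcal R(\mathfrak X)$ is arc consistent with $\mathcal R(\mathfrak S)$. The latter is finite and maps to $\mathfrak C$. Hence $\mathcal R(\mathfrak X)\to\mathfrak C$, and so $\mathfrak X\to\mathfrak A_2$. ∎

### 2.4. Games

An *arena* is a set of positions, each with a set of *clauses*. A clause is a finite sequence of pairs $(j,w)$, where $w$ is a position and the *priority* $j$ comes from a fixed finite subset of $\mathbb N$.

At a position, Adam selects a clause and Eve selects an entry $(j,w)$ of it. The play then takes a step of priority $j$ to $w$. A player who cannot move loses. An infinite sequence of priorities is *even* or *odd* according to its largest recurring member, and Eve wins the even plays.

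We use two classical facts.

- In every arena, each position is won by one of the players, and each player has a positional strategy that wins from all positions won by that player [27].
- In a game on a finite graph with an $\omega$-regular winning condition, a player who can win can do so with finite memory [10].

## 3. The templates

### 3.1. Instances are games

Consider a finite arena with priorities at most $2d$. A *measure* is a map $h$ from its positions to $\mathfrak P_d$ such that, whenever $h(v)\ne\infty$, every clause of $v$ has an entry $(j,w)$ with $E_j(h(v),h(w))$. The next lemma is due to Jurdziński [17]; we recall the proof.

**Lemma 3.1.** *Every measure equals $\infty$ on the positions won by Adam. Some measure differs from $\infty$ on all positions won by Eve.*

*Proof.* From a position with $h(v)\neq\infty$, let Eve follow the entries provided by $h$. Suppose that the largest recurring priority of a play is $2i+1$. Then $h(\cdot)|_i$ eventually never increases and decreases infinitely often. This is impossible in a finite arena.

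Conversely, fix a positional winning strategy of Eve. For odd $j$ and $v$ won by Eve, let $c_j(v)$ be the largest number of steps of priority $j$ in a play from $v$ that follows the strategy and has no larger priority. This number is finite, since the strategy admits no cycle with odd largest priority. Put $h(v)=(c_{2d-1}(v),\dots,c_3(v),c_1(v))$, and put $h=\infty$ elsewhere. A step of priority $j'$ along the strategy does not increase $c_j$ for $j\ge j'$, and it decreases $c_{j'}$ if $j'$ is odd. So $h$ is a measure. ∎

**From instances to arenas.** Let $\mathfrak X$ be an instance of $\mathrm{CSP}(\mathfrak P_d)$, and take its variables as positions. The constraints $I(x)$, $E_j(x,y)$, and $M(x,y,z)$ give $x$ the clauses $(\,)$, $((j,y))$, and $((0,y),(0,z))$, respectively. Solutions are exactly the measures that avoid $\infty$ on $F^{\mathfrak X}$. Thus $\mathfrak X\to\mathfrak P_d$ if and only if Eve wins from every element of $F^{\mathfrak X}$.

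**From arenas to instances.** Let a finite arena with a start position $s$ be given, and take its positions as variables. For each clause $((j_1,w_1),\dots,(j_r,w_r))$ of a position $u$, put $u_0:=u$, introduce variables $u_1,\dots,u_r,z_1,\dots,z_r$, and impose

$$M(u_{i-1},z_i,u_i),\quad E_{j_i}(z_i,w_i)\quad(1\le i\le r),\qquad I(u_r).\tag{1}$$

These constraints can be met precisely when $u=\infty$ or $E_{j_i}(u,w_i)$ holds for some $i$. Finally, impose $F(s)$. By Lemma 3.1, the instance is satisfiable if and only if Eve wins from $s$.

*Proof of Theorem 1.2(1) and (2).* The substructure on $F$ is quantifier-free interdefinable with the $d$-fold relational wreath product of $(\mathbb Q;<)$. Wreath products preserve finite boundedness, homogeneity, and the Ramsey property [24, Section 3.1]. So does adding the named point $\infty$.

There are $2d+1$ orbits of pairs in $F$ and three that involve $\infty$. The relations $E_j$ and $M$ remain true when the first entry increases or another entry decreases, so $\min$ preserves them. It clearly preserves $F$ and $I$. Parity games with a fixed number of priorities are solvable in polynomial time [17].

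For item 2, an instance of $\mathrm{CSP}(\mathfrak P_d)$ is also an instance of $\mathrm{CSP}(\mathfrak P_{d+1})$, with the same arena. ∎

### 3.2. Parity programs

A *parity program* has finitely many auxiliary predicates, among them a nullary $\mathsf{goal}$, and finitely many rules

$$Q(\bar x)\Leftarrow\varphi\wedge[j_1]\,Q_1(\bar x_1)\wedge\dots\wedge[j_r]\,Q_r(\bar x_r).$$

Here $Q$ and the $Q_i$ are auxiliary, the $j_i$ are priorities, and $\varphi$ is a conjunction of atomic formulas in the input signature.

On an input $\mathfrak X$, the program defines an arena whose positions are the ground auxiliary atoms. Every assignment of the variables of a rule that satisfies $\varphi$ gives the head the clause $((j_1,Q_1(\bar x_1)),\dots,(j_r,Q_r(\bar x_r)))$. The program *accepts* $\mathfrak X$ if Eve wins from $\mathsf{goal}$. When all priorities are $0$, Adam wins from exactly the atoms that are derivable in the sense of Datalog.

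**Lemma 3.2.** *A class of finite structures is the class accepted by a parity program with priorities at most $2d$ if and only if it is the preimage of $\mathrm{CSP}(\mathfrak P_d)$ under a Datalog interpretation.*

*Proof.* Given a program, turn its arena into an instance by (1). Use one sort for each auxiliary predicate and one for each new variable of (1) in each rule. Every constraint is then defined by a conjunction of atomic formulas.

Given an interpretation $\mathcal R$, keep its Datalog rules with priority $0$, and add a predicate $V_s$ for each sort $s$. Write $R'$ for the Datalog predicate that defines the output relation $R$ on the sorts in question. For all choices of sorts, add the rules

$$
\begin{aligned}
\mathsf{goal}&\Leftarrow[0]F'(\bar x)\wedge[0]V_s(\bar x), &
V_s(\bar x)&\Leftarrow[0]E_j'(\bar x,\bar y)\wedge[j]V_{t}(\bar y),\\
V_s(\bar x)&\Leftarrow[0]I'(\bar x), &
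V_s(\bar x)&\Leftarrow[0]M'(\bar x,\bar y,\bar z)\wedge[0]V_t(\bar y)\wedge[0]V_{t'}(\bar z).
\end{aligned}
$$

If Adam uses a constraint that is absent from $\mathcal R(\mathfrak X)$, Eve wins by choosing the first conjunct. If it is present, that choice loses. So the game is that on the arena of $\mathcal R(\mathfrak X)$, started at an element of $F$ chosen by Adam. ∎

### 3.3. Proof of Theorem 1.3

The polymorphisms of $\mathfrak P_0$ are the minima of non-empty sets of variables. Reading each as a minimum in $\mathfrak P_d$ gives a clone homomorphism $\mathrm{Pol}(\mathfrak P_0)\to\mathrm{Pol}(\mathfrak P_d)$.

In the other direction, $E_{2d}(x,y)\wedge E_{2d}(y,x)$ defines the equivalence relation with classes $F$ and $I$. The factor of $(\mathbb Q^d\cup\{\infty\};F,I,M,E_0)$ by this relation is $\mathfrak P_0$. Hence $\mathfrak P_d$ pp-interprets $\mathfrak P_0$, and the action on the two classes is a clone homomorphism $\mathrm{Pol}(\mathfrak P_d)\to\mathrm{Pol}(\mathfrak P_0)$. This proves item 1.

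It also shows that $\mathfrak P_d$ pp-constructs everything that $\mathfrak P_0$ does. Conversely, a pp-construction of a finite template $(\mathfrak S_1,\mathfrak S_2)$ from $\mathfrak P_d$ gives a minion homomorphism from $\mathrm{Pol}(\mathfrak P_d)$, and hence from $\mathrm{Pol}(\mathfrak P_0)$, to $\mathrm{Pol}(\mathfrak S_1,\mathfrak S_2)$. Between finite templates, a minion homomorphism yields a pp-construction [2]. This proves item 2.

By Lemma 2.1, a finite PCSP that reduces to $\mathrm{CSP}(\mathfrak P_d)$ has bounded width, so it is solvable in Datalog. The converse follows from Lemma 3.2. ∎

## 4. The hierarchy is strict

By Lemma 3.2, the following implies Theorem 1.2(3).

**Theorem 4.1.** *No parity program with priorities at most $2d$ accepts exactly the satisfiable instances of $\mathrm{CSP}(\mathfrak P_{d+1})$.*

Suppose for the rest of this section that $\Pi$ is such a program. Let $k\ge1$ bound the number of variables in its rules, and put $K:=3k$ and $p:=2d+1$.

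We use $\Pi$ to assign to a possibly infinite arena $T$ a game $\Gamma(T)$ with priorities at most $2d$ and the same winner. We then construct a $T$ that is the dual of $\Gamma(T)$.

### 4.1. Running the program on an arena

There are three kinds of *shapes* of clauses:

- the empty clause has shape $I$;
- $((j,w))$ with $j\le p$ has shape $E_j$;
- $((0,w),(0,w'))$ has shape $M$.

An arena is *simple* if every position has finitely many clauses, all of these shapes, and there is a distinguished position $\rho$ with exactly one clause, of shape $E_p$.

A *fragment* is a structure $\mathfrak D$ in the signature of $\mathfrak P_{d+1}$ with $D\subseteq\{1,\dots,K\}$. Its elements are called *nodes*. We obtain $\mathfrak D^+$ by adding an element $\infty$ and the facts

$$I(\infty),\quad E_j(\infty,a),\quad E_0(a,a),\quad M(a,a,b),\quad M(a,b,a)$$

for all $a,b\in D\cup\{\infty\}$ and $j\le p$. Every homomorphism $\mathfrak D\to\mathfrak P_{d+1}$ extends to $\mathfrak D^+$ by $\infty\mapsto\infty$.

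A *configuration* is a pair $(\mathfrak D,\alpha)$, where $\alpha$ is a ground auxiliary atom of $\Pi$ over $\mathfrak D^+$. There are finitely many configurations. Plays start at $(\emptyset,\mathsf{goal})$, and Adam has four kinds of moves.

- **New**, if $|D|<K$. Add a node $a$, called a *seed*, and the fact $F(a)$.
- **Expand** a node $a$, if $|D|\le K-2$. According to a shape, add no *child* and the fact $I(a)$, one child $b$ and the fact $E_j(a,b)$, or two children $b,b'$ and the fact $M(a,b,b')$. The children have priority $j$ for shape $E_j$ and priority $0$ for shape $M$.
- **Forget** a node that does not occur in $\alpha$, together with its facts.
- **Apply** a rule. Adam selects a clause of $\alpha$ in the arena of $\Pi$ on $\mathfrak D^+$, and Eve selects an entry $(j,\alpha')$. The atom becomes $\alpha'$.

New nodes receive the least unused names, and a node may be expanded repeatedly. In the play itself, an Apply move has priority $j$ and the other three moves have priority $0$. We use these moves in three games, which differ in how shapes are chosen.

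For a simple arena $T$, the positions of $\Gamma(T)$ are the triples $(\mathfrak D,\alpha,\lambda)$, where $\lambda$ labels the nodes with positions of $T$. Seeds are labelled $\rho$. To expand $a$, Adam selects a clause of $\lambda(a)$, which determines the shape and the labels of the children. Thus $\Gamma(T)$ is an arena with priorities at most $2d$ and finitely many clauses per position. We denote its start position by $\gamma_0$.

A *thread* of a play is a sequence of nodes that begins with a seed and in which each further node was created as a child of its predecessor. A reused name counts as a different node. Every node ends a unique finite thread, and the priorities of the children give each thread its own sequence of priorities. The *$j$-count* of a node is the number of occurrences of $j$ in the sequence of its thread after the last larger priority, or in the whole sequence if there is none.

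We consider finite games in which some nodes are *marked*, the marks are part of the position, and parents of marked nodes are marked. The existence of an infinite marked thread of a given parity is an $\omega$-regular property of plays, since a nondeterministic automaton can follow the name of its current node.

**Lemma 4.2.** *Fix a finite-memory strategy in such a game, and a priority $j$. Suppose that no play following the strategy has an infinite marked thread with largest recurring priority $j$. Then the $j$-counts of marked nodes in plays following the strategy are bounded.*

*Proof.* Suppose that some $j$-count exceeds the number of triples consisting of a position, a memory state, and a name. Record such a triple after each counted step, using the name of the node just created. Two of the triples coincide. The part of the play between them can be repeated forever in accordance with the strategy. It carries a marked thread from that name back to the same name, with largest priority $j$. This contradicts the assumption. ∎

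### 4.2. From finite instances to infinite arenas

**Proposition 4.3.** *Let $T$ be a simple arena.*

1. *If Eve wins $T$ from $\rho$, then Adam does not win $\Gamma(T)$ from $\gamma_0$.*
2. *If Adam wins $T$ from $\rho$, then Eve does not win $\Gamma(T)$ from $\gamma_0$.*

*Proof of item 1.* Suppose that Eve wins $T$ with a positional strategy $\sigma$ and that Adam wins $\Gamma(T)$. We find a satisfiable instance that $\Pi$ rejects.

Consider the following finite game $\mathcal G_1$ on configurations, without labels. Seeds are marked, and Adam chooses the shape of each expansion. If he expands a marked node, he may not choose $I$ and must mark exactly one child. Children of unmarked nodes are unmarked. He wins if he wins the play in the ordinary sense and every infinite marked thread is even.

Adam wins $\mathcal G_1$ by following his strategy for $\Gamma(T)$, keeping the labels to himself, and marking the children selected by $\sigma$. Indeed, the labels along a marked thread form a play that follows $\sigma$. He therefore also has a finite-memory winning strategy. By Lemma 4.2, there is $n$ that bounds the $j$-counts of marked nodes under this strategy for all odd $j$.

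Give each unmarked node the value $h(a)=\infty$. Give a marked node with $j$-counts $c_j$ the value

$$h(a)=(n-c_p,\ n-c_{p-2},\ \dots,\ n-c_1).$$

Let $b$ be a marked child of $a$ with priority $j$. Passing from $a$ to $b$ leaves the counts for priorities above $j$ unchanged and increases the $j$-count. So $E_j(h(a),h(b))$ holds. Seeds have values in $F$, and every fact created by expanding an unmarked node is satisfied because its first entry is $\infty$. Hence, throughout the play, $h$ is a homomorphism from $\mathfrak D^+$ to the finite substructure $\mathfrak S$ of $\mathfrak P_{d+1}$ on $\{0,\dots,n\}^{d+1}\cup\{\infty\}$.

Adam now wins the arena of $\Pi$ on $\mathfrak S$ as follows. He runs his strategy for $\mathcal G_1$ until it makes an Apply move. This must happen, since he would lose a play that ends with priorities $0$ only. He plays the image of that clause under $h$ and copies Eve's answer back. The two plays have the same priorities up to inserted zeros. Thus $\Pi$ rejects $\mathfrak S$, although $\mathfrak S\to\mathfrak P_{d+1}$. ∎

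*Proof of item 2.* Suppose that Adam wins $T$ with a positional strategy $\sigma$ and that Eve wins $\Gamma(T)$. We find an unsatisfiable instance that $\Pi$ accepts.

Consider the following finite game $\mathcal G_2$ on configurations, in which all nodes are marked. When Adam expands a node, *Eve* chooses the shape. She must choose $E_p$ if the node is a seed. She wins if she wins the play in the ordinary sense and every infinite thread is odd.

Eve wins $\mathcal G_2$ by simulating $\Gamma(T)$, treating an expansion of $a$ as Adam's choice of the clause $\sigma(\lambda(a))$. All labels are then positions won by Adam, and all threads follow $\sigma$. Fix a finite-memory winning strategy for her. By Lemma 4.2, there is $n$ that bounds all $j$-counts under this strategy for all even $j$.

**The instance.** A *counter* is a tuple $c=(c_0,c_2,\dots,c_{2d})$ over $\{0,\dots,n\}$. For $j\le p$, obtain $c\cdot j$ by resetting $c_i$ to $n$ for all $i<j$ and, if $j$ is even, decreasing $c_j$ by one. If $j$ is even and $c_j=0$, then $c\cdot j$ is undefined.

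Let $U$ be the arena whose positions are the pairs $(c,w)$ with $1\le w\le K$, together with a start position $s$ whose counter is $(n,\dots,n)$. A position with counter $c$ has a single clause. It lists all entries $(j,(c\cdot j,w))$ for which $c\cdot j$ is defined and $1\le w\le K$.

Every infinite play in $U$ is odd. Indeed, if its largest recurring priority $j$ were even, then $c_j$ would eventually never be reset and would decrease forever. So the instance $\mathfrak Y$ obtained from $U$ by (1) is unsatisfiable. The *block* of a position $u$ consists of $u$ and the new variables of its clause. The blocks partition $Y$.

**The simulation.** Eve plays in the arena of $\Pi$ on $\mathfrak Y$. On the side she maintains a play of $\mathcal G_2$, in which she makes Adam's moves and lets her finite-memory strategy answer. She also maintains a set of at most $k$ *open* positions of $U$ and an injection $\beta\colon D\to U$ with the following properties.

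- (a) Each open position $u$ equals $\beta(a)$ for a node $a$ that was expanded when $u$ was last opened. The fragment consists of these nodes and their children from these expansions.
- (b) If $b$ is not a seed, then $\beta(b)\ne s$, and for each even $j$ the entry $c_j$ of the counter of $\beta(b)$ is $n$ minus the $j$-count of $b$.

To *open* a position $u$ with counter $c$, she first checks whether $u$ is in the image of $\beta$. If not, she plays New and maps the seed to $u$. She then expands $a:=\beta^{-1}(u)$. At most $k-1$ other positions are open, so $|D|\le3(k-1)+1=K-2$ and the move is legal.

For each new child of priority $j$, the counter $c\cdot j$ is defined. If $a$ is a seed, this holds because $j=p$. Otherwise it follows from (b) and the choice of $n$. She maps the child to a position $(c\cdot j,w)$ that is not yet in the image of $\beta$. One exists because there are $K$ choices of $w$. If there are two children, she assigns them in the order in which their entries occur in the clause of $u$. Property (b) is preserved.

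To *close* positions, she removes them from the open set and forgets the nodes that (a) no longer requires.

Next, define a map $\pi$ from the union of the open blocks to $\mathfrak D^+$. On the block of $u=\beta(a)$, in the notation of (1), it depends on the shape of the expansion made when $u$ was last opened.

- For shape $I$, send all $u_i$ to $a$.
- For shape $E_j$, let the child correspond to the $l$-th entry of the clause. Send $u_0,\dots,u_{l-1}$ and $z_l$ to $a$.
- For shape $M$, let the children $b,b'$ correspond to the entries $l<l'$. Send $u_0,\dots,u_{l-1}$ to $a$, send $z_l$ to $b$, and send $u_l,\dots,u_{l'-1}$ and $z_{l'}$ to $b'$.

All other variables of the block go to $\infty$. The map does not change on a block while that block stays open.

**Claim 4.4.** The map $\pi$ is a partial homomorphism from $\mathfrak Y$ to $\mathfrak D^+$.

*Proof (claim).* Each constraint $M(u_{i-1},z_i,u_i)$ goes to the fact $M(a,b,b')$ or to a triple whose first entry equals one of the other two. The constraint $I(u_r)$ goes to $I(\infty)$ or, for shape $I$, to the fact $I(a)$.

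Consider $E_{j_i}(z_i,w_i)$ with $w_i$ open. If the $i$-th entry corresponds to no child, then $\pi(z_i)=\infty$. If it corresponds to a child $b$, then $\pi(w_i)=\beta^{-1}(w_i)=b$. The constraint then goes to the fact $E_j(a,b)$ for shape $E_j$, and to $E_0(b,b)$ for shape $M$.

Finally, if $s$ is open, then $\pi(s)$ is a seed by (b), so $F(s)$ is preserved. ∎

Eve keeps the following invariant. The open blocks are those containing an entry of the current atom over $\mathfrak Y$, and the current atom of $\mathcal G_2$ is its image under $\pi$.

Suppose that Adam selects a rule and an assignment $\theta$ of its variables in $\mathfrak Y$. Eve opens the remaining blocks met by $\theta$, so that at most $k$ are open. By Claim 4.4, the assignment $\pi\circ\theta$ gives a legal Apply move in $\mathcal G_2$. Her strategy selects an entry, and she selects the corresponding entry over $\mathfrak Y$. She then closes the blocks that contain no entry of the new atom. The nodes forgotten in this step do not occur in the image of that atom, so the step is legal and restores the invariant.

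Since her strategy wins $\mathcal G_2$, Eve is never stuck. The two plays have the same priorities up to inserted zeros, so she also wins the infinite plays. Thus $\Pi$ accepts the unsatisfiable instance $\mathfrak Y$. ∎

### 4.3. Proof of Theorem 4.1

Let $V$ be the least set of formal terms that contains a symbol $\rho$ and the following:

- every triple $(\mathfrak D,\alpha,\lambda)$, where $(\mathfrak D,\alpha)$ is a configuration and $\lambda\colon D\to V$;
- a term $\mathsf{and}(C)$ for every finite sequence $C$ of pairs $(j,\gamma)$, where $j\le2d$ and $\gamma$ is such a triple;
- a term $\mathsf{or}(L)$ for every finite list $L$ of such sequences.

We define a simple arena $T$ on $V$.

- The only clause of $\rho$ is $((p,\gamma_0))$.
- The position $\mathsf{and}(C)$ has the clause $((j+1,\gamma))$ for each entry $(j,\gamma)$ of $C$.
- If $L$ is empty, then the only clause of $\mathsf{or}(L)$ is the empty one. If $L$ consists of $C$ followed by $L'$, then its only clause is $((0,\mathsf{and}(C)),(0,\mathsf{or}(L')))$.
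- The only clause of a triple $\gamma$ is $((0,\mathsf{or}(L_\gamma)))$, where $L_\gamma$ lists the clauses of $\gamma$ in $\Gamma(T)$ in some order.

The last item is a legitimate recursion. The clauses of $\gamma=(\mathfrak D,\alpha,\lambda)$ in $\Gamma(T)$ depend only on $\gamma$ and on the clauses in $T$ of the proper subterms $\lambda(a)$. By the same induction, every position has finitely many clauses. All priorities are at most $2d+1=p$.

From a triple $\gamma$, a play of $T$ proceeds as follows. Eve selects a clause of $\gamma$ in $\Gamma(T)$, and loses if she passes over all of them. Adam selects an entry $(j,\gamma')$ of that clause, and loses if there is none. The play reaches $\gamma'$ after steps of priority $0$ and one step of priority $j+1$.

This is the game $\Gamma(T)$ with the players exchanged and the priorities increased by one. Hence, if Eve wins $T$ from $\rho$, then Adam wins $\Gamma(T)$ from $\gamma_0$. If Adam wins $T$ from $\rho$, then Eve wins $\Gamma(T)$ from $\gamma_0$. One of the two cases occurs, and each contradicts Proposition 4.3. ∎

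## 5. Cofinality over Ramsey structures

Let $\mathfrak B$ be an $\omega$-categorical Ramsey structure and $G:=\mathrm{Aut}(\mathfrak B)$. Let $\mathfrak C$ be a template on a finite power of $B$ whose relations are invariant under the componentwise action of $G$. Orbits and invariance refer to this action. Let $N$ be the number of orbits on $C^2$.

### 5.1. Descending words

We regard the orbits on $C^2$ as letters. The *relation* of a non-empty finite word is the composition of its letters, read from left to right. These relations are invariant, so they form a finite semigroup.

An infinite word is *descending* if there is an invariant strict partial order $Q$ such that some suffix of the word can be cut into non-empty finite blocks whose relations are all contained in $Q$. This property is $\omega$-regular and does not depend on finite prefixes. A finite set contains no infinite $Q$-chain, which gives the following observation.

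$(\ast)$ If $a_0,a_1,\dots$ range over a finite set and $W_t$ is the orbit of $(a_{t-1},a_t)$, then $W_1W_2\cdots$ is not descending.

A *loop* of a deterministic parity automaton is the set of states on a reachable closed walk. It is accepting if its largest priority is even. We use the following fact [26, 11]. If every chain $L_1\subset\dots\subset L_m$ of alternately accepting and rejecting loops has $m\le m_0$, then the priorities can be reassigned within $\{0,\dots,m_0\}$ without changing the language.

**Lemma 5.1.** *The words that are not descending are recognized by a deterministic parity automaton with priorities at most $2N+1$.*

*Proof.* Take any deterministic parity automaton for this language and a chain $L_1\subset\dots\subset L_m$ as above. It suffices to show that at most $N$ of these loops are accepting.

Fix a state $q\in L_1$. Let $v_i$ label a closed walk from $q$ that visits exactly the states of $L_i$. Choose $t$ such that all $t$-th powers in the semigroup are idempotent, and put

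$$w_1=v_1^t,\qquad w_{i+1}=(w_iv_{i+1}w_i)^t .$$

The relation $e_i$ of $w_i$ is idempotent, and $e_i\circ e_{i'}=e_{i'}\circ e_i=e_{i'}$ for $i<i'$.

The loop $L_i$ is accepting if and only if $w_i^\omega$ is not descending. If $e_i$ is irreflexive, then it is a strict partial order, so $w_i^\omega$ is descending. If $e_i$ contains a pair $(a,a)$, then $w_i^\omega$ is realized by a periodic sequence, so it is not descending by $(\ast)$. Thus $L_i$ is accepting precisely when $e_i$ meets the diagonal.

All $w_i$ begin with the same letter, so all $e_i$ lie in $o\times C$ for a single orbit $o$ of elements. By invariance, $e_i$ contains the identity on $o$ whenever $L_i$ is accepting. If $L_i$ and $L_{i+2}$ are accepting, it follows that

$$e_{i+2}=e_{i+2}\circ e_i\supseteq e_i .$$

Equality would give $e_{i+1}=e_i\circ e_{i+1}=e_{i+2}\circ e_{i+1}=e_{i+2}$, although $L_{i+1}$ is rejecting. So the accepting loops give a strictly increasing chain of non-empty unions of orbits on $C^2$. There are at most $N$ of them. ∎

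### 5.2. Arc consistency with finite substructures

**Proposition 5.2.** *Some parity program with priorities at most $2N+1$ accepts exactly those instances that are arc consistent with some finite substructure of $\mathfrak C$.*

*Proof.* Take the automaton of Lemma 5.1, with initial state $q_0$, transition function $\delta$, and priority function $\Omega$. Below, $o$ denotes an orbit of elements, $O$ an orbit of tuples, and $q$ a state. The rules are

$$
\begin{aligned}
\mathsf{goal}&\Leftarrow\textstyle\bigwedge_o\,[0]\,A_{o,q_0}(x),\\
A_{o,q}(x_i)&\Leftarrow R(x_1,\dots,x_r)\wedge\textstyle\bigwedge_O\,[0]\,A'_{O,i,q}(x_1,\dots,x_r),\\
A'_{O,i,q}(x_1,\dots,x_r)&\Leftarrow[\Omega(q')]\,A_{o',q'}(x_l).
\end{aligned}
$$

There is a rule of the second kind for every $o$, $q$, $R$, and $i$. In it, $O$ ranges over the orbits contained in $R^{\mathfrak C}$ whose $i$-th projection is $o$. There is a rule of the third kind for every $O$, $i$, $q$, and $l$. In it, $o'$ is the $l$-th projection of $O$ and $q'=\delta(q,W)$, where the letter $W$ is the projection of $O$ to the coordinates $(i,l)$. Eve wins an infinite play precisely when the letters produced along it form a word that is not descending.

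Suppose that finite sets $D_x$ witness arc consistency. At $A_{o,q}(x)$, Eve keeps in mind an element of $D_x\cap o$. When Adam selects a constraint, she extends this element to a tuple of the relation inside the sets $D_{x_l}$ and selects its orbit. She is never stuck, and she wins by $(\ast)$.

Conversely, suppose that $\mathfrak X$ is arc consistent with no finite substructure. A *refutation* consists of a variable $x_0$, a strict partial order $\prec$ on $X\times C$, and a partial map $\mu$ on $X\times C$ with the following properties.

- The map $\mu$ is defined on $\{x_0\}\times C$.
- Each value $\mu(x,a)$ consists of a constraint $R(x_1,\dots,x_r)$ of $\mathfrak X$ and an index $i$ with $x_i=x$.
- For this value and every $\bar a\in R^{\mathfrak C}$ with $a_i=a$, there is $l$ such that $\mu(x_l,a_l)$ is defined and $(x_l,a_l)\prec(x,a)$.

The candidates $(x_0,\prec,\mu)$ form a product of finite sets. Being a refutation is a conjunction of conditions, each involving finitely many coordinates.

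Let $S\subseteq C$ be finite and non-empty. Start with $X\times S$ and repeatedly delete a pair that has no supporting tuple in some constraint. Eventually all pairs of some variable $x_0$ are deleted. Let $\mu$ record the reason for each deletion and $\prec$ the order of the deletions. This candidate meets all conditions that mention only elements of $S$.

By compactness, the refutations form a non-empty compact space. The group $G$ acts continuously on it, so by extreme amenability there is an invariant refutation.

Adam starts with $x_0$. At $A_{o,q}(x)$, he plays the value of $\mu$ on $\{x\}\times o$, which is constant. When Eve selects $O$, he selects an index $l$ that works for one tuple of $O$, and hence for all of them. He is never stuck.

Consider an infinite play, with variables $y_0,y_1,\dots$ and letters $W_1,W_2,\dots$. Every $(a,a')\in W_t$ satisfies $(y_t,a')\prec(y_{t-1},a)$. Some variable $x$ occurs infinitely often. The relation of each block of letters between consecutive occurrences lies in

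$$Q=\{(a,b)\mid (x,b)\prec(x,a)\},$$

which is an invariant strict partial order. So the word is descending, and Adam wins. ∎

### 5.3. Proof of Theorem 1.4

Item 1 implies item 2 because $\mathfrak P_d$ has a semilattice polymorphism. Item 2 implies item 3 by Lemma 2.1.

Suppose that $\mathfrak A$ is totally symmetric. Then an instance maps to $\mathfrak A$ if and only if it is arc consistent with a finite substructure of $\mathfrak A$. Proposition 5.2 and Lemma 3.2 give $\mathfrak A\le\mathfrak P_{N+1}$, where $N$ counts the orbits of pairs.

Finally, assume item 3. We use a variant of the full powers of [24]. Let $\mathfrak X^{(k)}$ have domain $X^k$, a unary relation for every atomic formula in the variables $x_1,\dots,x_k$, and for each $i$ the binary relation of agreeing outside coordinate $i$. This is a Datalog interpretation. Put $\mathfrak C:=\mathfrak A^{(k)}$.

If $\mathfrak X\to\mathfrak A$, then $\mathfrak X^{(k)}$ maps to a finite substructure of $\mathfrak C$ and is therefore arc consistent with it.

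Conversely, let finite sets $D_{\bar x}\subseteq A^k$ witness arc consistency, and let $\mathfrak S$ be the substructure of $\mathfrak A$ on their entries. By the unary relations, $\bar x\mapsto\bar a$ is a partial homomorphism whenever $\bar a\in D_{\bar x}$. By the binary relations, the restrictions of these maps have the extension property. Hence $\mathfrak X\to_k\mathfrak S$, and so $\mathfrak X\to\mathfrak A$.

Proposition 5.2 and Lemma 3.2 now give $\mathfrak A\le\mathfrak P_{N+1}$, where $N$ counts the orbits of $2k$-tuples. ∎

## 6. Conclusion and outlook

### 6.1. How many ground structures are needed?

Suppose that a first-order reduct of an $\omega$-categorical Ramsey structure is Datalog-interreducible with $\mathfrak P_d$. Then it belongs to $\mathcal W$, but it need not be totally symmetric. Theorem 1.4 only shows that its width $k$ and the number of orbits of $2k$-tuples cannot both stay bounded as $d$ grows.

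**Open Question 6.1.** Is there an $\omega$-categorical Ramsey structure with a first-order reduct in the Datalog degree of every $\mathfrak P_d$?

### 6.2. The Ramsey assumption

Bodirsky, Hubička, and Konečný [3] have constructed a finitely bounded homogeneous structure without a precompact Ramsey expansion. It is asked in [24] whether suitable reductions can nevertheless confine the conjecture to Ramsey ground structures. Theorem 1.4 gives a test for this. A totally symmetric template that reduces to no $\mathfrak P_d$ cannot be Datalog-interreducible with any reduct of an $\omega$-categorical Ramsey structure.

**Open Question 6.2.** Does every totally symmetric template in the scope Datalog-reduce to some $\mathfrak P_d$?

### 6.3. Transfer of inexpressibility

For every $d$, the analogue of the FPC question of [24] has a negative answer for parity programs with priorities at most $2d$. No such program defines $\mathrm{CSP}(\mathfrak P_{d+1})$, whereas every finite PCSP that $\mathfrak P_{d+1}$ pp-constructs is solvable in Datalog. For FPC itself our templates give no counterexample, because parity games with boundedly many priorities are definable in fixed-point logic.
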